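\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Topic Model Estimation after Stop-Word Removal\\ under Heavy-Tailed Document Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Word counts usually reach a topic model only after stop words have been removed. We ask what this step does to Latent Dirichlet Allocation when document lengths are heavy-tailed. Unless every topic loses the same share of its words, the moment identities behind the extreme-value estimator of Cirkovic and Wang fail, and selecting long documents amplifies the resulting bias. We then show that the cleaned counts still determine the topics, all Dirichlet parameters, and the relative rates at which the topics survived the cleaning. This holds for every length distribution that can produce four words. The proof turns the Euler--Poisson--Darboux equations for the generating function of the counts into a linear system and classifies its solutions. It yields a polynomial-time estimator that is asymptotically normal at rate $\sqrt D$ from $D$ documents, with no moment assumptions and no anchor words. A version using only the $k_D$ longest documents has rate $\sqrt{k_D}$ and needs no bias condition.
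\end{abstract}

\section{Introduction}

Topic models are seldom fit to raw text. Stop words, numerals and markup are discarded first, and a corpus is often distributed as a table of the surviving counts. The effect of these choices has been studied empirically \cite{denny,schofield}. The theory of Latent Dirichlet Allocation (LDA) \cite{blei}, however, assumes that the model holds exactly for whichever vocabulary remains.

Cirkovic and Wang \cite{CW} recently showed that regularly varying document lengths make the LDA word counts multivariate regularly varying. They estimate the topics from moments of the angular measure, using only the longest documents. They also observe that this protects against one accident of pre-processing, a short header left in the text. A header is negligible in a long document. A stop list is not: it takes a fixed share of each topic's words, and the share need not be the same for a conversational topic as for a technical one. Does the extreme-value method survive the removal of words? If not, can the topics be recovered from a cleaned, heavy-tailed corpus at all?

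The answer to the first question is no. We find the angular measure of the cleaned counts and show that the decomposition used in \cite{CW} holds with the true topics only if all topics lose the same share. To first order, selecting long documents multiplies the bias by $1+\iota/\alpha_0$, where $\iota$ is the tail index and $\alpha_0$ the Dirichlet concentration. The answer to the second question is yes, and this is our main result. For an arbitrary unknown length distribution that can produce four words, the topics and the Dirichlet parameters are identified (Theorem~\ref{thm:id}). They can be estimated at the parametric rate in polynomial time (Theorem~\ref{thm:clt}). The estimator needs neither the removed words nor the raw lengths, and neither $\alpha_0$ nor $\iota$.

When no words are removed, tensor methods attain the parametric rate for known $\alpha_0$ \cite{anand12,anand14}. Jiang \cite{jiang} estimates $\alpha_0$ as well, and Do et al.\ \cite{do} and Nguyen and Ho \cite{NH} treat linearly dependent topics. All of these results require Dirichlet proportions in the observed documents. Anchor-word methods do not, and \cite{tran} accounts for the removal of rare words, but they need every topic to have a surviving word of its own. The closest earlier result is that of Podosinnikova, Bach and Lacoste-Julien \cite{pod15}. If the lengths are negative binomial with shape exactly $\alpha_0$, then LDA is a gamma--Poisson model with independent topic intensities. That form survives word removal, so their cumulant method applies. It covers one light-tailed family of lengths. We know of no earlier guarantee without anchor words for general lengths, or for any heavy-tailed law.

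Our method draws on several older ideas. The differential equations are classical for Dirichlet averages \cite{carlson}, and estimating from integration-by-parts identities is Stein's method of moments \cite{ebner}. Hessians of generating functions away from the origin are used in independent component analysis \cite{yeredor,gvx}, as is damping against heavy tails \cite{agnr}. Those methods rely on independent components, which we do not have. The main work here is to prove that the differential equations can take the place of independence.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:rv} derives the angular measure and its consequences for tensor decomposition. Section~\ref{sec:est} gives the identifiability theorem and the estimator, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{sec:tech}.

\section{Topic models with removed words}\label{sec:model}

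A raw document has length $N$ and, independently, topic proportions $\theta\sim\text{Dirichlet}(\alpha_1,\dots,\alpha_K)$. Put $\alpha_0=\sum_k\alpha_k$. Each token draws a topic from $\theta$ and then a word from that topic. Cleaning keeps the words $1,\dots,W$ and discards all others.

Let $a_k\in\R_+^W$ list the probabilities that topic $k$ gives to the retained words, and let $A=[a_1\cdots a_K]$. The \emph{retention rate} of topic $k$ is $s_k=\one^\top a_k\in(0,1]$. The \emph{cleaned topic} is $\phi_k=a_k/s_k$, and $\Phi=[\phi_1\cdots\phi_K]$. The retained counts $Y\in\mathbb Z_+^W$ and the cleaned length $R=\one^\top Y$ satisfy
\begin{equation}\label{eq:model}
(Y,\,N-R)\mid N,\theta\ \sim\ \text{Multinomial}\big(N,\,(A\theta,\ 1-s^\top\theta)\big).
\end{equation}
We observe independent copies $Y_1,\dots,Y_D$ of $Y$. Throughout, $K\ge2$ and $W$ are fixed, and $A$ has rank $K$. Ordinary LDA is the case $s=\one$.

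The common scale of $A$ cannot be identified. Indeed, for $\max_ks_k\le c\le1$, replacing $A$ by $A/c$ and $N$ by a $\text{Binomial}(N,c)$ variable leaves the law of $Y$ unchanged. Our targets are therefore $\alpha$ and
\[
\bar A=A/(s_1+\dots+s_K),
\]
which encodes $\Phi$ and the ratios $s_j/s_k$.

Given $\theta$ and $R$, the retained tokens are independent draws from
\begin{equation}\label{eq:p}
p=\Phi\vartheta,\qquad \vartheta_k=s_k\theta_k/s^\top\theta .
\end{equation}
If $N$ were recorded, merging the removed words into one symbol would restore LDA. Without $N$, heavy tails create a dilemma. The unnormalized third factorial moment of $Y$ is $\E[N(N-1)(N-2)]\,\E[(A\theta)^{\otimes3}]$. It has the Dirichlet structure, but it is infinite for tail indices below $3$, and the index estimated in \cite{CW} is $1.55$. Dividing by $R$ gives finite moments, but they are moments of $\vartheta$ and not of $\theta$.

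\section{Regular variation of retained word frequencies}\label{sec:rv}

\subsection{The angular measure}

In this section we make the assumption of \cite{CW}: for some $\iota>0$ and some scaling function $b(t)\to\infty$,
\begin{equation}\label{eq:rv}
t\,\PP(N>b(t)x)\to x^{-\iota}=\nu_\iota((x,\infty)),\qquad x>0 .
\end{equation}
A nonnegative random vector $Z$ is multivariate regularly varying with limit measure $\nu$ if $t\,\E\varphi(Z/b(t))\to\nu(\varphi)$ for all bounded continuous $\varphi$ vanishing near the origin. Its angular measure is the limit law of $Z/\one^\top Z$ given $\one^\top Z>\tau$, as $\tau\to\infty$.

\begin{theorem}\label{thm:rv}
Under \eqref{eq:model} and \eqref{eq:rv}, $Y$ is multivariate regularly varying with
\[
\nu(\varphi)=\int_0^\infty\E\varphi(rA\theta)\,\nu_\iota(dr).
\]
Its angular measure $S$ is the law of $\Phi\vartheta$ after the law of $\theta$ is reweighted by $(s^\top\theta)^\iota$. Under this reweighting, $\vartheta$ has density on $\Delta^{K-1}$ proportional to
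\begin{equation}\label{eq:dens}
\Big(\prod_k\vartheta_k^{\alpha_k-1}\Big)\Big(\sum_k\vartheta_k/s_k\Big)^{-(\alpha_0+\iota)} .
\end{equation}
\end{theorem}

This is a direct consequence of Theorem~1(a) of \cite{CW}; see Section~\ref{sec:pfrv}. Densities of this type are known in extreme-value theory \cite{coles,belzile}. Setting $\iota=0$ in \eqref{eq:dens} gives the law of $\vartheta$ in a document chosen without regard to length. Cleaning thus contributes $\alpha_0$ to the exponent, and selecting long documents adds $\iota$.

\subsection{Consequences for tensor decomposition}

Let $M_r=\int p^{\otimes r}S(dp)$. For a working concentration $\beta_0>0$, the procedure of \cite{CW} estimates
\begin{align*}
\Sigma&=\beta_0(\beta_0+1)M_2-\beta_0^2M_1^{\otimes2},\\
\cT&=\tfrac12\beta_0(\beta_0+1)(\beta_0+2)M_3-\tfrac12\beta_0^2(\beta_0+1)[M_2\otimes M_1]+\beta_0^3M_1^{\otimes3},
\end{align*}
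where the bracket is summed over the three positions of $M_1$. If the mixing weights are $\text{Dirichlet}(\beta)$ with $\sum_k\beta_k=\beta_0$, then for any vectors $\phi_k$,
\begin{equation}\label{eq:cp}
\Sigma=\sum_k\beta_k\phi_k^{\otimes2},\qquad \cT=\sum_k\beta_k\phi_k^{\otimes3};
\end{equation}
see \cite{anand12} or \cite[Lemma~2]{CW}. The procedure whitens by a matrix $\mathcal W$, finds an eigenpair $(v,\lambda)$ of the whitened tensor, and forms the topic estimate $\lambda\Sigma\mathcal Wv$. With $x=\mathcal Wv/\lambda$, this vector is
\begin{equation}\label{eq:target}
\frac{\Sigma x}{x^\top\Sigma x},\qquad\text{where}\quad \cT(I,x,x)=\Sigma x .
\end{equation}

\begin{theorem}\label{thm:bias}
Consider the setting of Theorem~\ref{thm:rv}, with the $s_k$ not all equal.
\begin{itemize}
\item[(a)] There is no $\beta_0>0$ for which $\Sigma$ is a linear combination of the $\phi_k^{\otimes2}$ and $\cT$ is a linear combination of the $\phi_k^{\otimes3}$.
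\item[(b)] If $K=2$, then for every $\beta_0>0$, \eqref{eq:cp} holds with positive weights and a linearly independent pair of unit-sum vectors other than $\{\phi_1,\phi_2\}$.
\item[(c)] Let $K\ge3$ and $\beta_0=\alpha_0$. Fix $\Phi$ and let $s_k\propto1+\varepsilon\eta_k$, where $\eta\ne0$ and $\alpha^\top\eta=0$. For small $\varepsilon$, the equation in \eqref{eq:target} has a solution with $\Phi^\top x=e_k+O(\varepsilon)$, locally unique in $\Phi^\top x$. For $j\ne k$, the coefficient of $\phi_j$ in the vector \eqref{eq:target} is
\begin{equation}\label{eq:bias}
-\varepsilon(\alpha_0+\iota)\,\alpha_j\,
\frac{(\alpha_0+2-\alpha_k)\eta_j+(\alpha_0+1-2\alpha_k)\eta_k}{(\alpha_0+1)(\alpha_0+2)(\alpha_0+3)}+O(\varepsilon^2).
\end{equation}
The leading term is nonzero for some pair $(j,k)$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pfbias}. These are population statements, so the error does not shrink with $D$. For two topics no choice of $\beta_0$ removes it, and the decomposition fits exactly while returning the wrong topics. The proof also applies with $\iota=0$. Comparing the two cases of \eqref{eq:bias} gives the amplification factor $1+\iota/\alpha_0$.

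\section{Estimation of the topic matrix from a cleaned corpus}\label{sec:est}

\subsection{Background on Dirichlet averages}

We now drop assumption \eqref{eq:rv}. Write $x\wedge y=xy^\top-yx^\top$, and let $\mathcal B$ be the space of linear maps $B:\R^K\to\R^{K\times K}$. One such map is $\diag$. For $B\in\mathcal B$, $\mu\in\R^K$ and $\psi$ smooth near $\Delta^{K-1}$, define
\[
\cL_\psi(B,\mu)=\E\big[\{B(\nabla\psi(\theta))\,\theta+\psi(\theta)\mu\}\wedge\theta\big].
\]
The next lemma is a form of the Euler--Poisson--Darboux equations \cite[Chapter~5]{carlson}.

\begin{lemma}\label{lem:epd}
For every such $\psi$, $\cL_\psi(\diag,\alpha)=0$. That is, for all $i,j$,
\begin{equation}\label{eq:stein}
\E\big[\theta_i\theta_j(\partial_i\psi-\partial_j\psi)+(\alpha_i\theta_j-\alpha_j\theta_i)\psi\big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $i\ne j$. The integrand times $\prod_k\theta_k^{\alpha_k-1}$ is the derivative of $\theta_i\theta_j\psi\prod_k\theta_k^{\alpha_k-1}$ in the direction $e_i-e_j$. This last function vanishes at both ends of each chord of the simplex in that direction.
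\end{proof}

Let $f(t)=\E(1+t)^N$. The generating function of the cleaned counts is
\[
F(u)=\E\prod_w(1+u_w)^{Y_w}=\E f(u^\top A\theta),\qquad u\in(-1,0)^W .
\]
It is analytic on this cube however heavy the tail of $N$ is. If $\PP(N\ge2)>0$, its Hessian $A\,\E[f''(u^\top A\theta)\theta\theta^\top]A^\top$ has the same column space as $A$. Let $U\in\R^{W\times K}$ be an orthonormal basis of that space, and put
\[
C=U^\top A=[c_1\cdots c_K],\qquad g(u)=U^\top\nabla F(u),\qquad H(u)=U^\top\nabla^2F(u)\,U .
\]
Consider the following equation in the unknowns $(B,\mu)\in\mathcal B\times\R^K$:
\begin{equation}\label{eq:lin}
B(U^\top u)H(u)-H(u)B(U^\top u)^\top+\mu\wedge g(u)=0\qquad\text{for all }u\in(-1,0)^W .
\end{equation}
It is linear, and its coefficients are determined by the law of $Y$. Its left side equals $C\cL_\psi(B^0,\mu^0)C^\top$, where $\psi(\theta)=f'(u^\top A\theta)$ and
\begin{equation}\label{eq:basis}
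B^0(v)=C^{-1}B(C^{-\top}v)\,C,\qquad \mu^0=C^{-1}\mu .
\end{equation}
By Lemma~\ref{lem:epd}, one solution, whatever the law of $N$, is
\[
B_C(\xi)=C\diag(C^\top\xi)\,C^{-1},\qquad \mu=C\alpha .
\]

\subsection{Identifiability of topics}

Equation \eqref{eq:lin} has other solutions. One can always add $\xi\mapsto(\lambda^\top\xi)I$ to $B$. If $1-f$ is an exact power of $-t$, then $H(u)U^\top u$ is a fixed multiple of $g(u)$, so one can also add $\xi\mapsto\rho\xi^\top$ and adjust $\mu$. The same thing happens in the extreme-value limit. We therefore work modulo
\[
\cN=\{\xi\mapsto(\lambda^\top\xi)I+\rho\xi^\top:\ \lambda,\rho\in\R^K\},
\]
a space that is preserved by \eqref{eq:basis}.

Call $B$ \emph{trace-free} if the two vectors $(\tr B(e_l))_l$ and $\sum_lB(e_l)e_l$ vanish. For an element of $\cN$ these vectors are $K\lambda+\rho$ and $\lambda+K\rho$. Since $K\ge2$, the trace-free maps form a complement of $\cN$. Let $\Pi$ be the projection onto them along $\cN$. For $B_C$ both vectors equal $\sum_kc_k$, so
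\begin{equation}\label{eq:PiB}
(\Pi B_C)(\xi)=B_C(\xi)-(\bar c^\top\xi)I-\bar c\,\xi^\top,\qquad \bar c=\frac1{K+1}\sum_{k=1}^Kc_k .
\end{equation}
Removing traces in this way is the classical normalization of a projective connection \cite{thomas}. The next lemma shows that the topics can still be read from $\Pi B_C$, by one eigendecomposition of size $K+1$. Define
\[
\mathsf M_B(\zeta)=\begin{pmatrix}B(\zeta)&q(\zeta)\\ \zeta^\top&0\end{pmatrix},\qquad q(\zeta)_l=\frac{\tr\{B(\zeta)B(e_l)\}}{K-1}.
\]

\begin{lemma}\label{lem:border}
Let $C$ be invertible, $\gamma\ne0$ and $B=\gamma\Pi B_C$. Put $c_0=0$ and $v_j=\gamma(c_j-\bar c)$ for $j=0,\dots,K$, so that $v_k-v_0=\gamma c_k$. Then $B\ne0$, and the following hold.
\begin{itemize}
\item[(a)] The vectors $(v_j;1)$ are a basis of eigenvectors of $\mathsf M_B(\zeta)$, with eigenvalues $\zeta^\top v_j$.
\item[(b)] If $g$ is a combination of $c_1,\dots,c_K$ with positive coefficients and $(g;0)=\sum_j\pi_j(v_j;1)$, then $|\pi_0|>|\pi_k|$ for all $k\ge1$.
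\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:id}
Assume \eqref{eq:model}, with any law of $N$ such that $\PP(N\ge4)>0$.
\begin{itemize}
\item[(a)] If $(B,\mu)$ solves \eqref{eq:lin}, then $\Pi B$ is a scalar multiple of $\Pi B_C$. If moreover $B=0$, then $\mu=0$.
\item[(b)] The law of $Y$ given $R>0$ determines $K$, and determines $(\bar A,\alpha)$ up to the order of the topics.
\item[(c)] The counts $Y$ follow an ordinary LDA model, with linearly independent topics and an independent length, if and only if $s_1=\dots=s_K$.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:border} and Theorem~\ref{thm:id} are proved in Sections~\ref{sec:pfborder} and~\ref{sec:pfid}. By part (b), a cleaned corpus reveals how heavily each topic was cleaned relative to the others, although no removed word is ever seen.

The number four cannot be lowered in general, even without cleaning (see also \cite[Theorem~1]{NH}). Take $K=2$, $N=3$, $\alpha=(t,t)$ and topics $\bar\phi\pm\sqrt{2t+1}\,\delta$, where $\bar\phi$ is a positive probability vector and $\delta\ne0$ is small with $\one^\top\delta=0$. The first three moments of $p$, and hence the law of $Y$, do not depend on $t$.

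\subsection{Unbiased estimating equations}

Write $Y=X_1+\dots+X_R$, where the tokens $X_i$ are coordinate vectors of $\R^W$. For $\chi:\mathbb Z_+^W\to\R$, let $\Delta\chi(y)=(\chi(y+e_w)-\chi(y))_w$, and define
\begin{align*}
\cE_\chi(Y;U,B,\mu)={}&\sum_{i\ne l}\big\{B\big(U^\top\Delta\chi(Y-X_i-X_l)\big)\,U^\top X_i\big\}\wedge U^\top X_l\\
&+\sum_l\chi(Y-X_l)\;\mu\wedge U^\top X_l .
\end{align*}

\begin{lemma}\label{lem:unbiased}
For $\chi(y)=\prod_w(1+u_w)^{y_w}$, the mean of $\cE_\chi$ is the left side of \eqref{eq:lin}. For every $\chi$ that decays geometrically in $\one^\top y$, $\E\,\cE_\chi(Y;U,B_C,C\alpha)=0$.
\end{lemma}

\begin{proof}
For the stated $\chi$ we have $\Delta\chi=\chi u$, and
\[
\nabla F=\E\sum_l\chi(Y-X_l)X_l,\qquad \nabla^2F=\E\sum_{i\ne l}\chi(Y-X_i-X_l)X_iX_l^\top .
\]
This gives the first claim. For the second, condition on $N$. The conditional mean is a linear combination of finitely many values of $\chi$. By the first claim, applied to a constant length, it vanishes for $\chi(y)=\prod_wz_w^{y_w}$ and all $z\in(0,1)^W$. Distinct monomials are linearly independent, so it vanishes for every $\chi$. Geometric decay makes $\cE_\chi$ bounded, so we may average over $N$.
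\end{proof}

We can therefore restrict attention to long documents without creating bias. Draw $u_1,\dots,u_J$ independently from a density on $(-1,0)^W$, with $J=K^3+K$. Let $R_{(1)}\ge\dots\ge R_{(D)}$ be the ordered cleaned lengths. We consider two designs.
\begin{itemize}
\item[(I)] \emph{Whole corpus.} Take $\tau=0$ and $\chi_j(y)=\prod_w(1+u_{jw})^{y_w}$.
\item[(II)] \emph{Long documents.} Take $\tau=R_{(k_D+1)}$ and $\chi_j(y)=\tau^{-1}\Psi_{u_j}(y/\tau)$, where
\[
\Psi_u(x)=(\one^\top x-1)_+^2\,e^{u^\top x}.
\]
\end{itemize}
In both designs $\cE_{\chi_j}$ vanishes when $R\le\tau$. Let $n$ be the number of documents with $R_d>\tau$. All averages below are taken over these documents. Let $\hat Q$ be the average of
\[
Q(Y)=\frac{YY^\top-\diag(Y)}{R(R-1)},\qquad\text{with }Q(Y)=0\text{ if }R<2 .
\]
Given $\hat U$, let $\hat\cE(B,\mu)$ be the vector that stacks the averages of $\cE_{\chi_j}(Y_d;\hat U,B,\mu)$ for $j=1,\dots,J$.

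\subsection{The algorithm and its limit distribution}

\begin{algorithm}[ht]
\caption{Estimation of topics from cleaned counts}\label{alg}
\textbf{Input:} the counts, $K$, the points $u_j$, and a standard normal vector $\omega\in\R^W$.
\begin{enumerate}
\item Let $\hat U$ hold the $K$ leading eigenvectors of $\hat Q$.
\item Minimize $\|\hat\cE(B+\rho(\cdot)^\top,\mu)\|^2+n^{-1}(\|\rho\|^2+\|\mu\|^2)$ over $\rho,\mu\in\R^K$ and trace-free $B$ of unit Frobenius norm. Call the minimizing map $\hat B$.
\item Compute the eigenvectors $(\hat v_j;1)$ of $\mathsf M_{\hat B}(\hat U^\top\omega)$. Expand $(\hat U^\top\hat Q\one;0)$ in them, and give the label $0$ to the one whose coefficient is largest in absolute value. Let $\hat C$ be the multiple of $[\hat v_1-\hat v_0\ \cdots\ \hat v_K-\hat v_0]$ with $\one^\top\hat U\hat C\one=1$.
\item Let $\hat\alpha$ minimize $\|\hat\cE(B_{\hat C},\hat C\alpha)\|$ over $\alpha\in\R^K$.
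\item Update $(\hat C,\hat\alpha)$ by $\lceil\log_2n\rceil$ Gauss--Newton steps for the residual
$(C,\alpha)\mapsto\big(\hat\cE(B_C,C\alpha),\ \one^\top\hat UC\one-1\big)$.
\end{enumerate}
\textbf{Output:} $\hat A=\hat U\hat C$ and $\hat\alpha$.
\end{algorithm}

Algorithm~\ref{alg} is the sample version of Theorem~\ref{thm:id}. In Step~2, eliminating $(\rho,\mu)$ leaves a quadratic form in $B$, so $\hat B$ is an eigenvector. The sums over tokens can be grouped by word. The algorithm thus consists of three eigenproblems and $O(\log n)$ linear least-squares problems, all of polynomial size.

\begin{theorem}\label{thm:clt}
Assume \eqref{eq:model}. In design (I), suppose $\PP(N\ge4)>0$. In design (II), suppose \eqref{eq:rv} holds, $k_D\to\infty$ and $k_D/D\to0$. Then for almost every $(u_1,\dots,u_J,\omega)$, Algorithm~\ref{alg} is well defined with probability tending to one, and after reordering the topics,
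\[
\sqrt n\,\big((\hat A,\hat\alpha)-(\bar A,\alpha)\big)\Rightarrow N(0,\Xi)
\]
for a finite covariance matrix $\Xi$. In design (I), $n/D\to\PP(R>0)$, and in design (II), $n/k_D\to1$, both in probability.
\end{theorem}

The proof is in Section~\ref{sec:pfclt}. By the delta method, the estimates of $\phi_k$, $s_j/s_k$ and $\alpha_0$ are also asymptotically normal. Removing further words changes neither the limit of $\hat\alpha$ nor the rate, provided the rank remains $K$. The proof also shows that $\hat Q$ is within $O_p(n^{-1/2})$ of rank-$K$ matrices with a rank-$K$ limit. Hence $K$ is consistently estimated by the number of eigenvalues of $\hat Q$ above $n^{-1/4}$.

The rate in design (I) cannot be improved when $\E N<\infty$. To see this, move a strictly positive topic by $D^{-1/2}$ within the simplex. Even if all topic labels are revealed, the Kullback--Leibler divergence between the two corpora is $D\,\E N\cdot O(1/D)=O(1)$.

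Design (II) should be compared with Theorem~3 of \cite{CW}. That theorem gives the rate $\sqrt{k_D}$ when no words are removed, $\alpha_0$ is known, and $\sqrt{k_D}/b(D/k_D)\to0$. For Pareto tails the last condition forces $k_D=o(D^{2/(2+\iota)})$. Theorem~\ref{thm:clt} removes all three restrictions and gives a centered limit distribution.

\section{Conclusion}\label{sec:conc}

Removing words destroys the Dirichlet form of a document's topic proportions, and selecting long documents distorts it further. What survives is a system of linear differential equations for the generating function of the counts. That system does not involve the length distribution and determines the topics. It can be estimated without bias from the whole corpus or from its longest documents.

As in \cite{CW}, our limit theory keeps $K$ and $W$ fixed. We have not bounded $\Xi$ in terms of these quantities, and we report no numerical experiments. Natural next steps are finite-sample bounds and a choice of the test functions $\chi_j$ that minimizes the variance.

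\appendix
\section*{Appendix}
\numberwithin{lemma}{section}
\section{Supporting technical results}\label{sec:tech}

The proofs follow the order of the statements. The solutions of \eqref{eq:lin} are classified in Section~\ref{sec:pfid}.

\subsection{Proof of Theorem~\ref{thm:rv}}\label{sec:pfrv}

Merge the removed words into one, and let $Z$ and $\Phi_0$ be the resulting raw count vector and topic matrix. Theorem~1(a) of \cite{CW} states that, under \eqref{eq:rv},
\[
t\,\E\varphi(Z/b(t))\to\int_0^\infty\E\varphi(r\Phi_0\theta)\,\nu_\iota(dr)
\]
for all bounded continuous $\varphi$ vanishing near the origin. Applying this to functions of the retained coordinates gives the first claim. We have $\nu(\one^\top x>1)=\E(s^\top\theta)^\iota$ and $\nu(\one^\top x=1)=0$. Hence, for $\varphi$ bounded and continuous on $\{x\ge0:\one^\top x\ge1\}$, as $\tau\to\infty$,
\begin{equation}\label{eq:cond}
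\E[\varphi(Y/\tau)\mid R>\tau]\to\frac1{\E(s^\top\theta)^\iota}\int_0^\infty\E\big[\varphi(rA\theta)1_{\{rs^\top\theta>1\}}\big]\nu_\iota(dr).
\end{equation}
Taking $\varphi$ to depend only on $x/\one^\top x$ identifies $S$.

Under the product of the Dirichlet law and $\nu_\iota$, the point $x=r\theta$ has Lebesgue density proportional to $\prod_kx_k^{\alpha_k-1}(\sum_kx_k)^{-\alpha_0-\iota}$. So $z=\diag(s)x$ has density proportional to $\prod_kz_k^{\alpha_k-1}(\sum_kz_k/s_k)^{-\alpha_0-\iota}$. This function is homogeneous, and $\vartheta=z/\one^\top z$. Polar coordinates on $\{\one^\top z>1\}$ give \eqref{eq:dens}. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}\label{sec:pfbias}

Since $\Phi$ has full column rank, we may work with the moments of $\vartheta$ under \eqref{eq:dens}, so that $\phi_k=e_k$. Write $\E_S$ for expectation under that law.

\emph{Part (a).} The definitions give $\Sigma\one=\beta_0M_1$ and $\cT(I,I,\one)=\Sigma$. If both arrays are diagonal, then both diagonals equal $\beta:=\beta_0M_1$. By \eqref{eq:cp}, the moments of $\vartheta$ up to order three are then those of $\text{Dirichlet}(\beta)$. We show that this forces $s$ to be constant.

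Let $K\ge3$ and $i\ne j$. Apply \eqref{eq:stein} to $\psi(x)=(s^\top x)^{\iota-2}s_lx_l$ and multiply by $s_is_j$. This gives
\[
\E_S\Big[\vartheta_i\vartheta_j\{s_i\delta_{il}-s_j\delta_{jl}+(\iota-2)(s_i-s_j)\vartheta_l\}+(s_i\alpha_i\vartheta_j-s_j\alpha_j\vartheta_i)\vartheta_l\Big]=0 .
\]
Put $\sigma_i=s_i\alpha_i/\beta_i$, $t=(\iota-2)/(\beta_0+2)$ and $z=t(s_i-s_j)+\sigma_i-\sigma_j$. Insert the Dirichlet moments and divide by $\beta_i\beta_j/\{\beta_0(\beta_0+1)\}$ to obtain
\[
(\beta_l+\delta_{il}+\delta_{jl})z+\delta_{il}(s_i-\sigma_i)-\delta_{jl}(s_j-\sigma_j)=0 .
\]
Choosing $l\notin\{i,j\}$ gives $z=0$. Choosing $l=i$ and $l=j$ then gives $\sigma_i=s_i$ and $\sigma_j=s_j$. Hence $(t+1)(s_i-s_j)=0$, and $t+1=(\iota+\beta_0)/(\beta_0+2)>0$.

Let $K=2$ and $s_1\ne s_2$. The log-ratio of \eqref{eq:dens} to the $\text{Beta}(\beta_1,\beta_2)$ density at $x$ is, up to a constant,
\[
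(\alpha_1-\beta_1)\log x+(\alpha_2-\beta_2)\log(1-x)-(\alpha_0+\iota)\log\{x/s_1+(1-x)/s_2\}.
\]
Its derivative is a rational function with numerator of degree at most two. It is not identically zero, because it has a pole outside $[0,1]$. So the two densities agree at no more than three points of $(0,1)$. Some nonzero polynomial of degree at most three therefore has the sign of their difference almost everywhere. This contradicts the equality of the moments.

\emph{Part (b).} The skewness of $Z\sim\text{Beta}(\beta_0\pi,\beta_0(1-\pi))$ is a positive constant times $(1-2\pi)/\sqrt{\pi(1-\pi)}$, which takes every real value. Hence there are $\pi$ and $t_2<t_1$ such that $t_2+(t_1-t_2)Z$ has the same first three moments as $\vartheta_1$. Then \eqref{eq:cp} holds for the vectors $\phi_2+t_k(\phi_1-\phi_2)$, $k=1,2$. By part (a), these are not the pair $\{\phi_1,\phi_2\}$.

\emph{Part (c).} At $\varepsilon=0$ the equation in \eqref{eq:target} reads $\alpha_j(x_j^2-x_j)=0$ for all $j$. Its Jacobian at $e_k$ is invertible, so the implicit function theorem gives a locally unique solution $x=e_k+O(\varepsilon)$. The off-diagonal entries of $\cT$ are $O(\varepsilon)$. For $j\ne k$ the required coefficient is therefore
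\[
\cT(e_j,x,x)/x^\top\Sigma x=\cT_{jkk}/\alpha_k+O(\varepsilon^2).
\]
The density of \eqref{eq:dens} with respect to $\text{Dirichlet}(\alpha)$ is $1+\varepsilon(\alpha_0+\iota)\eta^\top\vartheta+O(\varepsilon^2)$. So the moment $\E\prod_l\vartheta_l^{m_l}$ is multiplied by $1+\varepsilon(\alpha_0+\iota)\,m^\top\eta/(\alpha_0+\one^\top m)+O(\varepsilon^2)$. Substitution in the definition of $\cT$ gives
\begin{align*}
\frac{2\cT_{jkk}}{\varepsilon(\alpha_0+\iota)\alpha_j\alpha_k}
={}&(\alpha_k+1)\Big[\frac{\eta_j+2\eta_k}{\alpha_0+3}-\frac{2\eta_k}{\alpha_0+2}-\frac{\eta_j}{\alpha_0+1}\Big]\\
&+2\alpha_k\Big[\frac{\eta_j+\eta_k}{\alpha_0+1}-\frac{\eta_j+\eta_k}{\alpha_0+2}\Big]+O(\varepsilon),
\end{align*}
which simplifies to \eqref{eq:bias}. Choose $j$ to maximize $|\eta_j|$, and choose $k\ne j$ with $\alpha_k\le\alpha_0/2$. Then $0<\alpha_0+1-2\alpha_k<\alpha_0+2-\alpha_k$, so the leading term is nonzero. \qed

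Deflation in the tensor power method does not affect \eqref{eq:bias}. It subtracts bounded multiples of $(e_l+O(\varepsilon))^{\otimes3}$ with $l\ne k$, and these contribute $O(\varepsilon^2)$ to $\cT(I,x,x)$.

\subsection{Proof of Lemma~\ref{lem:border}}\label{sec:pfborder}

Since $B_{\gamma C}=\gamma B_C$, we may take $\gamma=1$ in (a). For $j=0,\dots,K$ we have $B_C(\zeta)c_j=(\zeta^\top c_j)c_j$. Substituting $c_j=v_j+\bar c$ and using \eqref{eq:PiB} gives
\[
B(\zeta)v_j=(\zeta^\top v_j)v_j-\tilde q(\zeta),\qquad \tilde q(\zeta)=B_C(\zeta)\bar c-(\zeta^\top\bar c)\bar c .
\]
Let $\tilde{\mathsf M}$ be $\mathsf M_B$ with $\tilde q$ in place of $q$. It has the stated eigenvectors and eigenvalues, and the eigenvectors form a basis because the $v_j$ are affinely independent. As $\sum_jv_j=0$, summing over $j$ gives $(K+1)\tilde q(\zeta)=\sum_j(\zeta^\top v_j)v_j$. Now compute $\tr\{\tilde{\mathsf M}(\zeta)\tilde{\mathsf M}(\xi)\}$ once from the eigenvalues and once from the blocks:
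\[
(K+1)\,\xi^\top\tilde q(\zeta)=\tr\{B(\zeta)B(\xi)\}+2\,\xi^\top\tilde q(\zeta).
\]
Hence $\tilde q=q$, which proves (a). Since $\tilde q\not\equiv0$, also $B\ne0$.

For (b), write $g=\sum_kg_kc_k$. Then $\pi_k=g_k/\gamma$ and $\pi_0=-\sum_kg_k/\gamma$. The claim follows because $K\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}\label{sec:pfid}

We need two converses of Lemma~\ref{lem:epd}. The first uses polynomial test functions of low degree.

\begin{lemma}\label{lem:poly}
If $\cL_\psi(B,\mu)=0$ for all homogeneous polynomials $\psi$ of degree at most three, then $B\in\R\diag+\cN$.
\end{lemma}

\begin{proof}
Taking $\psi=1$ gives $\mu\wedge\alpha=0$, so $\mu=\gamma\alpha$. By Lemma~\ref{lem:epd} we may subtract $\gamma(\diag,\alpha)$ and assume $\mu=0$. Fix $v$ and put $V_r=\E[(v^\top\theta)^r\theta\theta^\top]$. The matrix $V_0$ is positive definite. Taking $\psi(x)=(v^\top x)^{r+1}$ gives
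\begin{equation}\label{eq:sym}
B(v)V_r=V_rB(v)^\top,\qquad r=0,1,2 .
\end{equation}
It follows that $B(v)V=VB(v)^\top$ for $V=V_2-V_1V_0^{-1}V_1$. Moreover,
\[
x^\top Vx=\min_{w}\E\big[\{(v^\top\theta)(x^\top\theta)-w^\top\theta\}^2\big].
\]
A product of two nonconstant affine functions on the simplex is not affine. So for $v\notin\R\one$ the kernel of $V$ is exactly $\R\one$. Since $VB(v)^\top\one=B(v)V\one=0$, we get $B(v)^\top\one\in\R\one$. By continuity this holds for all $v$. Hence $B(v)^\top\one=(\lambda^\top v)\one$ for some $\lambda$.

Subtract $(\lambda^\top v)I$ from $B(v)$. This preserves \eqref{eq:sym} and makes $B(v)^\top\one=0$. Since $V_0v=V_1\one$,
\[
V_0B(v)^\top v=B(v)V_0v=B(v)V_1\one=V_1B(v)^\top\one=0 .
\]
The trilinear form $T(v,x,w)=x^\top B(v)V_0w$ therefore vanishes when $x=v$, so it is antisymmetric in $(v,x)$. By \eqref{eq:sym} it is symmetric in $(x,w)$. A cyclic shift of the arguments thus changes its sign, and three shifts give $T=-T$. So the remaining map $B$ is zero.
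\end{proof}

The second converse uses test functions of a single degree of homogeneity, which is all that an exact power law provides.

\begin{lemma}\label{lem:hom}
Let $\kappa>0$ and $s\in(0,\infty)^K$. Suppose $\cL_\psi(B,\mu)=0$ for all
\[
\psi(x)=(s^\top x)^{\kappa-1-r}(v^\top x)^r,\qquad v\in\R^K,\quad r=0,1,2,\dots
\]
Then $B\in\R\diag+\cN$. If $B=0$, then $\mu=0$.
\end{lemma}

\begin{proof}
If $B=0$, then $\mu\wedge\E[\psi\theta]=0$. For $r=1$ the vectors $\E[\psi\theta]$ fill $\R^K$, so $\mu=0$.

For general $B$, the hypothesis extends by linearity to $\psi=(s^\top x)^{\kappa-1}P(x/s^\top x)$ for every polynomial $P$. A smooth function can be approximated by polynomials, together with its gradient, uniformly on a compact set. So $\cL_\psi(B,\mu)=0$ for every $\psi$ that is smooth and homogeneous of degree $\kappa-1$ on an open cone containing the simplex. Call such a function admissible. Every polynomial on the simplex has an admissible extension.

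We use the following elementary fact twice. If $Lx\wedge x=0$ for all $x$ in a subspace, then $L$ acts on that subspace as a scalar.

\emph{Step 1: the facets.} Let $\psi$ be admissible. Then so is $\psi_m(x)=\psi(x)e^{-mx_k/\one^\top x}$, and on the simplex
\[
\nabla\psi_m=e^{-m\theta_k}\{\nabla\psi-m\psi\,(e_k-\theta_k\one)\}.
\]
The variable $\theta_k$ is independent of $(\theta_j/(1-\theta_k))_{j\ne k}$. Hence, as $m\to\infty$, the law of $\theta$ reweighted by $e^{-m\theta_k}$ converges weakly to the $\text{Dirichlet}((\alpha_j)_{j\ne k})$ law on the facet $\theta_k=0$. Divide $\cL_{\psi_m}(B,\mu)=0$ by $m\,\E e^{-m\theta_k}$ and let $m\to\infty$. We find that $\psi\cdot\{B(e_k)\theta\}\wedge\theta$ has mean zero under the facet law.

Choose $\psi$ to agree on the simplex with an entry of $\{B(e_k)\theta\}\wedge\theta$. That entry then vanishes on the facet. Being a quadratic form, it vanishes on the hyperplane $x_k=0$. Therefore $B(e_k)=\lambda_kI+\ell_ke_k^\top$ for a scalar $\lambda_k$ and a vector $\ell_k$. The terms $\lambda_kI$ contribute nothing to $\cL_\psi$. We may thus assume $B(v)=L\diag(v)$ with $L=[\ell_1\cdots\ell_K]$.

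\emph{Step 2: the hyperplane $\one^\top x=0$.} Let $h$ be smooth and homogeneous of degree $\kappa$. Summing \eqref{eq:stein} over $j$ and using Euler's identity gives
\[
\E[\theta_k\partial_kh]=\E[\{(\alpha_0+\kappa)\theta_k-\alpha_k\}h].
\]
Apply this to the entries of $h(x)=\psi(x)\,\ell_k\wedge x$, with $\psi$ admissible, and sum over $k$. The result is
\[
0=\cL_\psi(B,\mu)=\E\big[\psi\,\{(\alpha_0+\kappa)\,L\theta\wedge\theta+\Gamma(\theta)\}\big],
\]
where $\Gamma(x)=(\mu-L\alpha)\wedge x-\sum_kx_k\,\ell_k\wedge e_k$ is linear. So the expression in braces vanishes on the simplex. By homogeneity,
\[
(\alpha_0+\kappa)\,Lx\wedge x+(\one^\top x)\Gamma(x)=0\qquad\text{for all }x\in\R^K .
\]
In particular $Lx\wedge x=0$ whenever $\one^\top x=0$. Hence $L=\gamma I+\rho\one^\top$, and $B(v)=\gamma\diag(v)+\rho v^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{Part (a).} If $B=0$, then $\mu\wedge g(u)=0$ for all $u$. Differentiating gives $\mu\wedge H(u)\xi=0$ for all $\xi$. As $H(u)$ is invertible and $K\ge2$, we get $\mu=0$.

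For a general solution, pass to $(B^0,\mu^0)$ by \eqref{eq:basis} and drop the superscripts. We must show that $B\in\R\diag+\cN$. We know that $\cL_\psi(B,\mu)=0$ for $\psi(x)=f'(y^\top x)$ and all $y$ in the nonempty open set $A^\top(-1,0)^W\subset(-1,0)^K$. Since $f$ is holomorphic on $|1+t|<1$, this expression is analytic in $y$ on $(-1,0)^K$. It therefore vanishes on that whole cube.

Put $y=t\one+\varepsilon v$ with $t\in(-1,0)$, so that $y^\top\theta=t+\varepsilon v^\top\theta$. Differentiating $r$ times in $\varepsilon$ at zero gives
\begin{equation}\label{eq:sep}
t f^{(r+2)}(t)\,\E\big[\psi\cdot\{B(\one)\theta\}\wedge\theta\big]+f^{(r+1)}(t)\,\cL_\psi(B,\mu)=0
\end{equation}
for $\psi(x)=(v^\top x)^r$. By linearity, \eqref{eq:sep} holds for every homogeneous polynomial $\psi$ of degree $r$. Because $\PP(N\ge4)>0$, the first four derivatives of $f$ are positive on $(-1,0)$. There are two cases.

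Suppose first that $tf^{(4)}(t)/f^{(3)}(t)$ is not constant. For $r=2$, the two terms of \eqref{eq:sep} must then vanish separately. Taking $\psi$ to be an entry of $\{B(\one)x\}\wedge x$ shows that this entry is zero on the simplex. So the first term of \eqref{eq:sep} vanishes for every $\psi$. Hence $\cL_\psi(B,\mu)=0$ for $r\le3$, and Lemma~\ref{lem:poly} applies.

Suppose instead that the ratio is a constant, written $\kappa-3$. It is negative, and $f^{(3)}(t)=c(-t)^{\kappa-3}$ with $c>0$. Since $f$ is bounded, integrating three times shows $\kappa>0$. For $r\ge2$ we have $f^{(r+1)}>0$ and $tf^{(r+2)}=(\kappa-1-r)f^{(r+1)}$. The function $\tilde\psi=(\one^\top x)^{\kappa-1-r}\psi$ has gradient $\nabla\psi+(\kappa-1-r)\psi\one$ on the simplex. So \eqref{eq:sep} says exactly that $\cL_{\tilde\psi}(B,\mu)=0$. Multiplying $\psi$ by $(\one^\top x)^2$ leaves $\tilde\psi$ unchanged, so this also holds for $r=0,1$. Lemma~\ref{lem:hom} with $s=\one$ applies.

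\emph{Part (b).} The law of $Y$ given $R>0$ determines $\nabla F$ and $\nabla^2F$ up to a common positive factor. It therefore determines $K$, the column space of $A$, and, for a fixed basis $U$, the solutions of \eqref{eq:lin}. Let $(\tilde A,\tilde\alpha)$, with some length distribution, give the same law, and put $\tilde C=U^\top\tilde A$. By part (a), $\Pi B_{\tilde C}=\gamma\Pi B_C$, and $\gamma\ne0$ by Lemma~\ref{lem:border}. Apply that lemma to both representations, using $g=g(u)$ and a $\zeta$ for which the eigenvalues are distinct. It shows that $\tilde C=\gamma C$ after reordering, so the two values of $\bar A$ agree. Finally,
\[
(B_{\tilde C},\tilde C\tilde\alpha)-\gamma(B_C,C\alpha)=(0,\gamma C(\tilde\alpha-\alpha))
\]
solves \eqref{eq:lin}. Part (a) gives $\tilde\alpha=\alpha$.

\emph{Part (c).} Ordinary LDA is the case $s=\one$, so necessity follows from (b). For sufficiency, take $c=s_1$ in the rescaling of Section~\ref{sec:model}.
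\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:pfclt}

The algorithm uses the retained documents through the average $\hat m$ of the vector $m(Y)$ that lists $Q(Y)$ and, for $j\le J$,
\[
T_j(Y)=\sum_{i\ne l}\Delta\chi_j(Y-X_i-X_l)\otimes X_i\otimes X_l,\qquad G_j(Y)=\sum_l\chi_j(Y-X_l)X_l .
\]
Write $\hat\cE(B,\mu)=\cE(\hat m,\hat U;B,\mu)$. The map $\cE$ is polynomial, linear in $\hat m$, and linear in $(B,\mu)$. For a deterministic threshold $\tau$, let $m_\tau=\E[m(Y)\mid R>\tau]$, with $Q$-component $Q_\tau$. Since $T_j$ and $G_j$ vanish on $\{R\le\tau\}$, Lemma~\ref{lem:unbiased} gives
\begin{equation}\label{eq:exact}
\cE(m_\tau,U;B_C,C\alpha)=0 .
\end{equation}
By \eqref{eq:p}, $Q_\tau=\E[pp^\top1_{\{R\ge2\}}\mid R>\tau]$. This matrix is positive semidefinite and has the column space of $A$.

\begin{lemma}\label{lem:limit}
Let $\tau=0$ in design (I), and let $\tau\to\infty$ deterministically in design (II). Let $\hat m$ be the average of $n\to\infty$ independent draws of $m(Y)$ given $R>\tau$. For almost every $(u_1,\dots,u_J)$, the following hold.
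\begin{itemize}
\item[(a)] $m_\tau$ has a limit $m_*$, and $\sqrt n(\hat m-m_\tau)$ has a centered normal limit. Neither limit depends on the sequence $(\tau,n)$.
\item[(b)] The $Q$-component $Q_*$ of $m_*$ has the column space of $A$, and $U^\top Q_*\one$ is a combination of $c_1,\dots,c_K$ with positive coefficients.
\item[(c)] If $\cE(m_*,U;B,\mu)=0$, then $\Pi B\in\R\,\Pi B_C$. If moreover $B=0$, then $\mu=0$.
\end{itemize}
\end{lemma}

\begin{proof}
In design (I), $m(Y)$ is bounded and $m_*=m_0$. Part (a) is the central limit theorem, and (b) follows from the formula for $Q_0$.

In design (II), the function $\Psi_u$, its gradient, and the local Lipschitz constant of its gradient all decay exponentially on $\R_+^W$. Put $x=Y/\tau$. Since $\tau^{-2}\sum_{i\ne l}X_i\otimes X_l=x\otimes x-\diag(x)/\tau$, we have, uniformly on $\{R>\tau\}$,
\begin{gather*}
T_j=\nabla\Psi_{u_j}(x)\otimes x\otimes x+O(1/\tau),\qquad G_j=\Psi_{u_j}(x)\,x+O(1/\tau),\\
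Q=xx^\top/(\one^\top x)^2+O(1/\tau).
\end{gather*}
The leading terms are bounded and continuous on $\{x\ge0:\one^\top x\ge1\}$. By \eqref{eq:cond}, the conditional mean and covariance of $m(Y)$ converge. Lindeberg's theorem gives (a). Also $Q_*=M_2$ and $Q_*\one=M_1$, which gives (b).

For (c), let $\cE^u$ be the block of $\cE(m_*,U;\cdot,\cdot)$ that belongs to a test point $u$. In both designs it is a positive constant times $C\cL_{\psi_u}(B^0,\mu^0)C^\top$. In design (I), $\psi_u(x)=f'(u^\top Ax)$. In design (II), \eqref{eq:cond} gives
\[
\psi_u(x)=\int_0^\infty\Psi_u(rAx)\,r^{-\iota}dr=(s^\top x)^{\iota-1}\Lambda\Big(\frac{u^\top Ax}{s^\top x}\Big),\qquad
\Lambda(t)=\int_1^\infty(r-1)^2e^{rt}r^{-\iota}dr .
\]
The function $\Lambda$ is analytic on $t<0$, and all its derivatives are positive. In both designs $\cE^u$ is analytic in $u\in(-1,0)^W$.

Let $\mathcal K=\bigcap_u\ker\cE^u$. We claim that the elements of $\mathcal K$ satisfy the conclusion of (c). In design (I) this is Theorem~\ref{thm:id}(a). In design (II), differentiate $r$ times at $u=-\one/2$ in a direction $w$. At that point the argument of $\Lambda$ is the constant $-1/2$. We obtain $\cL_\psi(B^0,\mu^0)=0$ for $\psi(x)=(s^\top x)^{\iota-1-r}(w^\top Ax)^r$. Since $A^\top$ is onto, Lemma~\ref{lem:hom} applies with $\kappa=\iota$.

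It remains to show that $\mathcal K_J=\mathcal K$ almost surely, where $\mathcal K_j=\bigcap_{i\le j}\ker\cE^{u_i}$. Condition on $u_1,\dots,u_j$, and suppose $\mathcal K_j$ has an element $z\notin\mathcal K$. The analytic function $u\mapsto\cE^u(z)$ is not identically zero, so it is almost surely nonzero at $u_{j+1}$. Then $\dim\mathcal K_{j+1}<\dim\mathcal K_j$. The dimension starts at $K^3+K=J$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{Reduction to a deterministic threshold.} In design (I), $n/D\to\PP(R>0)$ by the law of large numbers. In design (II), $\tau\to\infty$ in probability, because $R$ is unbounded and $k_D/D\to0$. Also $n\le k_D$. Fix $\varepsilon\in(0,1)$. The tail of $R$ is regularly varying, so there are $t_D$ with $D\,\PP(R>t_D)\sim(1-\varepsilon)k_D$. The number of lengths above $t_D$ is $(1-\varepsilon+o_p(1))k_D$. When this number is at most $k_D$, we have $\tau\le t_D$, and $n$ is at least this number. Hence $n/k_D\to1$ in probability.

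Given $\tau$ and the set $\{d:R_d>\tau\}$, the selected documents are independent with the law of $Y$ given $R>\tau$. This holds even with ties, since the conditioning event requires nothing of these documents except that they exceed $\tau$. It therefore suffices to obtain one common limit along all the deterministic sequences of Lemma~\ref{lem:limit}.

\emph{Step 1.} For $m$ near $m_*$, let $P(m)$ be the projection onto the $K$ leading eigenvectors of its $Q$-component, and put
\[
U(m)=P(m)U\{U^\top P(m)U\}^{-1/2}.
\]
This map is smooth, and $U(m_\tau)=U(m_*)=U$. The output of the algorithm is unchanged when $\hat U$ is multiplied on the right by an orthogonal matrix. We may therefore take $\hat U=U(\hat m)$. By \eqref{eq:exact} and Lemma~\ref{lem:limit}(a), $\hat\cE(B_C,C\alpha)=O_p(n^{-1/2})$.

\emph{Step 2.} A map $\xi\mapsto(\lambda^\top\xi)I$ contributes nothing to $\hat\cE$, because its terms for $(i,l)$ and $(l,i)$ cancel. So by \eqref{eq:PiB}, the objective is $O_p(1/n)$ at the feasible point
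\[
(B,\rho,\mu)=(\Pi B_C,\ \bar c,\ C\alpha)/\|\Pi B_C\| .
\]
The minimizer therefore has $\hat\rho,\hat\mu=O_p(1)$ and $\hat\cE(\hat B+\hat\rho(\cdot)^\top,\hat\mu)=o_p(1)$. Since $\hat m\to m_*$ in probability, the last relation also holds with $\cE(m_*,U;\cdot,\cdot)$ in place of $\hat\cE$. So $(\hat B+\hat\rho(\cdot)^\top,\hat\mu)$ is within $o_p(1)$ of the kernel of this fixed linear map. Applying $\Pi$ and Lemma~\ref{lem:limit}(c) gives
\[
\hat B=\pm\Pi B_C/\|\Pi B_C\|+o_p(1).
\]

\emph{Steps 3 and 4.} For almost every $\omega$, the eigenvalues in Lemma~\ref{lem:border}(a) with $\zeta=U^\top\omega$ are distinct. Nearby real matrices then have real simple eigenvalues and smoothly varying eigenvectors. Lemmas~\ref{lem:border}(b) and~\ref{lem:limit}(b) show that the label $0$ is assigned correctly with probability tending to one. The normalization removes the factor $\gamma$, including its sign. Hence, after reordering, $\hat C\to\bar C:=U^\top\bar A$ in probability. By Lemma~\ref{lem:limit}(c), the limiting least-squares problem in Step~4 has full column rank. By \eqref{eq:exact} and $B_{\gamma C}=\gamma B_C$, its residual at the true $\alpha$ is zero. So $\hat\alpha\to\alpha$ in probability.

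\emph{Step 5.} Write $z$ for a candidate pair, $z_*=(\bar C,\alpha)$ for the true pair, and $r(z,m)$ for the residual of Step~5 computed with $U(m)$. It is smooth near $(z_*,m_*)$, and $r(z_*,m_\tau)=0$.

We claim that $\partial_zr(z_*,m_*)$ is injective. Let $(\dot C,\dot\alpha)$ be in its kernel, and let $\dot B$ be the derivative of $C\mapsto B_C$ at $\bar C$ in the direction $\dot C$. Lemma~\ref{lem:limit}(c) gives $\Pi\dot B=\gamma\Pi B_{\bar C}$ for some $\gamma$. The map $C\mapsto\Pi B_C$ has an injective derivative, since the eigenvectors of Lemma~\ref{lem:border} provide a smooth local left inverse. It is homogeneous of degree one, so its derivative sends $\gamma\bar C$ to $\gamma\Pi B_{\bar C}$. Hence $\dot C=\gamma\bar C$. The last coordinate of $r$ forces $\gamma=0$. Lemma~\ref{lem:limit}(c), applied to $(0,\bar C\dot\alpha)$, then gives $\dot\alpha=0$.

So the pseudoinverse $(\partial_zr)^\dagger$ is a bounded, continuous left inverse near $(z_*,m_*)$. By Taylor's theorem, a Gauss--Newton step $z^+=z-\partial_zr(z,\hat m)^\dagger r(z,\hat m)$ satisfies
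\begin{equation}\label{eq:gn}
z^+-z_*=-\partial_zr(z,\hat m)^\dagger\,r(z_*,\hat m)+O(\|z-z_*\|^2).
\end{equation}
On a small fixed ball around $z_*$, this gives
\[
\|z^+-z_*\|\le\tfrac12\|z-z_*\|+c\,\|\hat m-m_\tau\|
\]
for a constant $c$. With probability tending to one, the iterates start and stay in this ball. After $\lceil\log_2n\rceil-1$ steps the error is $O_p(n^{-1/2})$. Applying \eqref{eq:gn} to the last step gives
\[
\hat z-z_*=-\partial_zr(z_*,m_*)^\dagger\,\partial_mr(z_*,m_*)\,(\hat m-m_\tau)+o_p(n^{-1/2}).
\]
Likewise $\hat U-U=\partial_mU(m_*)(\hat m-m_\tau)+o_p(n^{-1/2})$. Since $\hat A=\hat U\hat C$ and $\bar A=U\bar C$, the error $(\hat A-\bar A,\hat\alpha-\alpha)$ is a fixed linear function of $\hat m-m_\tau$ plus $o_p(n^{-1/2})$. Lemma~\ref{lem:limit}(a) completes the proof.
\end{proof}

\end{document}
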